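# THE PRICE OF ROTATION: OPTIMAL EXPONENTS FOR OBLIQUE TANGENT METHODS ON SCALE-INVARIANT LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Mano optimizer projects its momentum alternately onto the row-wise and column-wise tangent spaces of a weight matrix. Its $T^{-1/2}$ convergence guarantee assumes that projection retains a fixed fraction of the gradient. We determine what any redesign of this kind can achieve without that assumption, on smooth scale-invariant losses of an $n\times n$ matrix. For methods taking row- or column-tangent steps of relative size at most $\mathrm{poly}(n)/\sqrt T$, the best exponent in a rate $\mathrm{poly}(n)\,T^{-\beta}$ is $\beta=1/3$, even with exact gradients. For methods observing one tangent projection of each noisy gradient, the number of samples needed to reach gradient norm $\epsilon$ has exponent $5$ in $1/\epsilon$ if polynomial factors in $n$ are allowed. It is $\Theta(\epsilon^{-6})$ if no dependence on $n$ is allowed. Without projection, $O(\epsilon^{-4})$ samples suffice. The exponent $5$ persists under any fixed momentum when steps are at most $\sqrt\epsilon$. The lower bounds cover randomized methods, and the upper bounds use algorithms built for this purpose.

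## 1 INTRODUCTION

Matrix optimizers for language models increasingly treat the weights of each neuron as a unit. Mano (Gu & Xie, 2026; Anonymous, 2026) makes its update orthogonal to every row of the weight matrix on even steps and to every column on odd steps. Nora (Yuan et al., 2026) uses the row projection throughout. Both are cheap and perform well in the reported experiments.

Projection discards part of the gradient. Anonymous (2026, Theorem 1) obtains the rate $T^{-1/2}$ for simplified Mano, with learning rate $C/\sqrt{T+1}$, by assuming that the retained part is always comparable to the whole. Appendix C.3 of that work suggests that rotation could make this alignment assumption mild: at a dense matrix $W$, only multiples of $W$ are removed by both projections. It also warns that the alignment constant can be small, and the analysis of rotation is left open.

We study the setting most favorable to this suggestion. The gradient of a scale-invariant loss is orthogonal to $W$, so the two projections determine it at almost every point. We also let the optimizer choose its initialization, orientations and perturbations freely. Rotation then does permit convergence without alignment, but with strictly worse exponents. Our contributions are as follows.

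- **Motion.** With tangent steps of relative size at most $\mathrm{poly}(n)/\sqrt T$, the optimal exponent falls from $1/2$ to $1/3$ (Theorem 1).
- **Information.** With one projection per noisy gradient, the optimal exponent falls from $1/4$ to $1/5$. The lower bound uses independent isotropic Gaussian noise, and it covers fixed momentum with steps at most $\sqrt\epsilon$ (Theorem 2).
- **Dimension.** Both lower bounds hold for $n=O(\log^2(1/\epsilon))$, so polynomial factors in $n$ cannot remove them. For dimension-free guarantees without momentum, the optimal stochastic exponent is $1/6$ (Theorem 3).

## 2 PRELIMINARIES

Let $n\ge2$, let $\|\cdot\|$ be the Frobenius norm, and let $\mathbb S$ be the unit sphere of $\mathbb R^{n\times n}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Mano's projectors $V_{\rm row}(W)$ and $V_{\rm col}(W)$ are the orthogonal projectors with kernels

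$$\{\Lambda W:\Lambda\text{ diagonal}\}\qquad\text{and}\qquad\{W\Lambda:\Lambda\text{ diagonal}\}.$$

Their ranges are $\mathcal T_{\rm row}(W)$ and $\mathcal T_{\rm col}(W)$. We write $X$ for the off-diagonal part of $W$. For diagonal $\Lambda$,

$$\Lambda W-W\Lambda=[\Lambda,X],\qquad \|[\Lambda,X]\|\le2\|\Lambda\|_{\rm op}\|X\|.\tag{1}$$

Thus the two kernels nearly coincide near a diagonal matrix.

Let $\mathcal F_n$ be the class of functions that satisfy $f(aW)=f(W)$ for $a>0$ and whose gradient is $1$-Lipschitz on $\mathbb S$. If $W,W'\in\mathbb S$ are at angle $\varphi$, integration along the great circle gives

$$|f(W')-f(W)-\langle\nabla f(W),W'-W\rangle|\le\varphi^2/2\le2\|W'-W\|^2.\tag{2}$$

Comparison with a minimizer shows that $\max f-\min f\le5$ and that $\|\nabla f\|\le2$ on $\mathbb S$.

A method *solves $\mathcal F_n$ to accuracy $\epsilon$ in $T$ steps* if, for every $f\in\mathcal F_n$, its iterates $W_t\in\mathbb S$ satisfy $\min_{0\le t\le T}\|\nabla f(W_t)\|\le\epsilon$ with probability at least $1/2$. Methods may be randomized, may depend on $n$, $\epsilon$ and $T$, and choose $W_0$ themselves.

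## 3 METHODOLOGY

Mano's projection restricts both where the optimizer moves and what it sees. We model the two restrictions separately.

### 3.1 Two Classes of Tangent Methods

**Tangent-step methods.** Such a method observes $f(W_t)$ and $\nabla f(W_t)$ exactly. Using its whole history, it selects $k_t\in\{\mathrm{row},\mathrm{col}\}$ and $D_t\in\mathcal T_{k_t}(W_t)$, and moves to

$$W_{t+1}=\frac{W_t+D_t}{\|W_t+D_t\|}.$$

We call $\theta_t:=\|D_t\|$ the *angular step*. The normalized iterates of Mano and Nora have this form for any momentum and any schedule with $\eta_t\lambda_{\rm wd}<1$. For a unit initial matrix, the update in Theorem 1 of Anonymous (2026) has $\theta_t\le Cn/\sqrt{T+1}$.

**Tangent-gradient methods.** Fix a momentum cap $\mu\in[0,1)$. At each step the method selects $W_t\in\mathbb S$, an orientation $k_t$ and a coefficient $\mu_t\in[0,\mu]$. It then observes only

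$$V_{k_t}(W_t)[M_t],\qquad M_t=\mu_tM_{t-1}+\nabla f(W_t)+\Xi_t,\qquad M_{-1}=0.$$

Given the past and the current query, $\Xi_t$ has mean zero and $\mathbb E\|\Xi_t\|^2\le1$. The method must succeed for every such noise.

If $\mu=0$, the queries are unrestricted. This case covers any processing of projected gradients, including momentum accumulated after projection. If $\mu>0$, we require $\|W_t-W_{t-1}\|\le\sqrt\epsilon$. This case covers Mano's unprojected buffer at small angular steps, with noise measured on $\mathbb S$. Indeed, normalizing the iterates only multiplies Mano's momentum coefficient by the ratio of consecutive weight norms, which is at most $(1+\theta_{t-1}^2)^{1/2}$.

### 3.2 Hard Objectives and Matching Algorithms

This subsection is an informal guide to the proofs. Our objectives contain nearly $\epsilon^{-2}$ hidden diagonal directions that a successful method must learn. Each can be detected only inside a *gate*, a region within distance $b$ of the diagonal matrices where the loss is perturbed by order $\epsilon^2$.

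Distinct gates are at least about $\epsilon$ apart along the diagonal. By (1), a tangent path of length $\ell$ starting on the diagonal changes the squared row norms by only $O(\ell^2)$. Each trip between gates therefore costs about $\sqrt\epsilon$.

Under noise, a gate leaks a signal of size $\epsilon^2/b$ through its boundary and a signal of size $\epsilon b$ through the commutator (1). The choice $b=\sqrt\epsilon$ forces about $\epsilon^{-3}$ samples per gate. The boundary reveals only one number per query, so a long secret allows the narrower choice $b=\epsilon$, which forces $\epsilon^{-4}$ samples.

All three upper bounds implement the following scheme.

**Algorithm 1: Inexact Normalized Descent.** Set $\rho=\epsilon/50$. Starting from any $W\in\mathbb S$, repeat for $\lceil3000\epsilon^{-2}\rceil$ rounds:

1. Query $W$, and form $\hat G\perp W$ with conditional expected error $\mathbb E\|\hat G-\nabla f(W)\|\le\epsilon/25$.
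2. Set $W'=\cos\rho\,W-\sin\rho\,\hat G/\|\hat G\|$, using any unit direction orthogonal to $W$ if $\hat G=0$.
3. Replace $W$ by a point of $\mathbb S$ within $\rho/4$ of $W'$.

### 3.3 Theoretical Analysis

With unrestricted steps and exact gradients, Algorithm 1 has rate $O(T^{-1/2})$ and steps of size $O(T^{-1/2})$. With unprojected noisy gradients, it uses $O(\epsilon^{-4})$ samples. These are our benchmarks.

**The cost of tangent motion.**

**Theorem 1** (Tangent Steps).

*(a) For every $\alpha\in(0,1)$ and all sufficiently small $\epsilon$, there is $n=O_\alpha(\log^2(1/\epsilon))$ such that no tangent-step method with $T\le\epsilon^{-6}$ and $\sum_{t<T}\theta_t\le\epsilon^{-3/2+\alpha}$ solves $\mathcal F_n$ to accuracy $\epsilon$ in $T$ steps.*

*(b) For every $n$ and $0<\theta\le\epsilon\le1$, a deterministic tangent-step method with all $\theta_t\le\theta$ solves $\mathcal F_n$ to accuracy $\epsilon$ in $C\epsilon^{-3/2}/\theta$ steps.*

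Taking $\theta=T^{-1/2}$ in (b) gives the rate $O(T^{-1/3})$. Taking $T=\lfloor\epsilon^{-3+3\alpha}\rfloor$ in (a) shows that angular steps at most $\mathrm{poly}(n)/\sqrt T$ cannot give the rate $\mathrm{poly}(n)\,T^{-\beta}$ for any $\beta>1/3$.

**The cost of tangent information.**

**Theorem 2** (Tangent Gradients).

*(a) For every $\alpha\in(0,1)$, $\mu\in[0,1)$ and all sufficiently small $\epsilon$, there is $n=O_\alpha(\log^2(1/\epsilon))$ such that no tangent-gradient method with cap $\mu$ solves $\mathcal F_n$ to accuracy $\epsilon$ in $\epsilon^{-5+\alpha}$ steps. This holds when all noise entries are independent $\mathcal N(0,n^{-2})$.*

*(b) For every $n$, $\mu$ and $\epsilon\le1$, a tangent-gradient method solves $\mathcal F_n$ to accuracy $\epsilon$ in $Cn^5\epsilon^{-5}$ steps.*

**Theorem 3** (Dimension-Free Complexity). *Let $\mu=0$ and let $\epsilon$ be sufficiently small.*

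*(a) For some $n=O(\epsilon^{-4})$, no tangent-gradient method solves $\mathcal F_n$ to accuracy $\epsilon$ in $c\epsilon^{-6}$ steps. This holds for Gaussian noise whose covariance depends only on the problem instance and the query point.*

*(b) For every $n$, a tangent-gradient method solves $\mathcal F_n$ to accuracy $\epsilon$ in $C\epsilon^{-6}$ steps.*

In neither lower bound does the noise depend on the selected orientation. The loss comes from projecting each sample only once. If both projections of the same sample are observed, $O(\epsilon^{-4})$ samples suffice again (Appendix C.4).

Appendix A constructs the objectives, Appendix B proves the lower bounds, and Appendix C proves the upper bounds.

## 4 RELATED WORK

**Guarantees for neuron-wise optimizers.** Both analyses of Mano assume alignment and fix the orientation (Gu & Xie, 2026; Anonymous, 2026). Yuan et al. (2026) obtain a dimension-dependent $O(\epsilon^{-4})$ bound for Nora's projected gradient. It controls the full gradient when each row can be rescaled separately without changing the loss. Theorem 2 shows that, within our model, invariance under one global scale does not support this exponent.

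Zhang & Lin (2026) prove a lower bound for NorMuon that adds a factor of the row count while retaining the dependence $\epsilon^{-2}$. Parshakova et al. (2026) show that Muon can fail on nonsmooth convex losses. Those results concern particular update rules. Ours change the exponent for entire classes of methods on smooth losses.

**Complexity of stationary points.** The unrestricted dimension-free complexities are $\Theta(\epsilon^{-2})$ with exact gradients (Carmon et al., 2020) and $\Theta(\epsilon^{-4})$ with noise (Arjevani et al., 2023). We take from these works the idea of a chain of hidden directions separated by flat cutoffs. Bubeck & Mikulincer (2020) study low dimensions, and two recent preprints prove the optimality of gradient descent on $\mathbb R^d$ for $d\ge7$ and related fixed-dimensional bounds (arXiv:2612.39689; arXiv:2612.42959). We claim no novelty for low-dimensional hardness itself. We use our own construction because we need separated gates near the diagonal matrices.

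**Constrained motion and alternating projections.** The square-root cost of moving in a missing direction is the ball–box phenomenon of sub-Riemannian geometry (Montgomery, 2002). Lemma 8 gives a version for row and column moves with a constant independent of $n$. Lemma 9 combines a Doeblin-type mixture with the maximal-correlation view of two-component Gibbs samplers (Liu et al., 1994). Lemma 7 is the standard normalized-descent argument (Cutkosky & Mehta, 2020).

## 5 CONCLUSION

**Limitations.** Our objectives are worst-case constructions and do not predict language-model performance. The upper bounds are not guarantees for Mano itself, and the steps in Theorem 1(b) need not have equal row or column norms. Theorems 1 and 2 leave a factor $\epsilon^{-\alpha}$ for arbitrarily small $\alpha$, and we have not optimized the factor $n^5$. The stochastic lower bounds do not cover an unprojected buffer combined with steps larger than $\sqrt\epsilon$, or with a coefficient tending to one.

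**Summary.** On smooth scale-invariant losses, row and column tangent spaces together suffice to find stationary points without alignment. They do not recover the unrestricted rates. The optimal exponents in our three settings are $1/3$, $1/5$ and $1/6$.

## A THE HARD OBJECTIVES

### A.1 Definitions

Absolute constants $A$, $\kappa\le1/3$ and $K_0$ are fixed below, in that order. Choose a depth $h\ge1$, an even branching factor $K\ge K_0$, a secret length $d\ge16$, a power of two $R\ge hK$, and a radius $\delta_0\le1/4$. Put

$$n=2Rd,\qquad\delta_j=\delta_0(\kappa/\sqrt K)^j,\qquad\delta=\delta_h,\qquad N=(K/2)^h,$$

and choose a gate width $b\ge\delta$.

**Coordinates.** A *node* is a word $v$ over $\{1,\dots,K\}$ of length $1\le|v|\le h$. It is a *leaf* if $|v|=h$ and *internal* otherwise. The empty word $\emptyset$ is the root, and the children of $v$ are the words $vi$.

Assign a different row of an $R\times R$ Hadamard matrix to each pair (length, last letter). Let $H_v$ be the row of $v$, and define

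$$\Lambda_v(\xi)=\operatorname{diag}\big((1,-1)\otimes H_v\otimes\xi\big),\qquad\xi\in\mathbb R^d.$$

Let $\Pi_v$ be the orthogonal projector onto $\mathcal E_v=\Lambda_v(\mathbb R^d)$. Spaces belonging to different pairs are orthogonal to each other and to $J=I/\sqrt n$. A product of two matrices from these spaces has first tensor factor $(1,1)$, so it is orthogonal to all of the spaces.

Let $\Pi_\perp$ project onto the orthogonal complement of $J$ and all the $\mathcal E_v$. Write $w=\langle W,J\rangle$, $E=\Pi_\perp W$ and $\sigma=\operatorname{sign}w$, with $\operatorname{sign}0=1$.

Each node has an independent uniform *secret* $s_v\in\{\pm1\}^d$. Set

$$\Lambda_v=\Lambda_v(s_v),\qquad U_v=\Lambda_vJ,\qquad x_v=\sigma\Pi_vW/\delta_{|v|},\qquad r_v=\|x_v-U_v\|.$$

Note that $\|U_v\|=1$. We say that $W$ *hits* $v$ if $r_v\le1/2$.

**Cutoffs.** Fix three smooth functions.

- $\zeta$ is nonincreasing, equals $1$ on $(-\infty,1/4]$, and vanishes on $[1/2,\infty)$.
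- $\psi$ is nonincreasing, equals $1$ near $0$, and vanishes on $[1/2,\infty)$. Also $\psi(1/8)>3/4$, and $\psi'\le-1$ on $[1/8,1/4]$.
- $\tau$ takes values in $[0,6]$ and has $0\le\tau'\le1$. Its derivative equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$.

For every node $vi$, let

$$\omega_{vi}=\zeta\Big(256\sum_{l<i}(r_{vl}-\tfrac18)_+^2\Big)\,\zeta(4-16r_{vi}).$$

For every node $v$, let

$$(\phi_v,q_v)=\begin{cases}\Big(\zeta\big(1-\frac1K\sum_i\psi(r_{vi})\big),\ \langle U_v,x_v\rangle\Big),&v\text{ internal},\\[4pt]\Big(\zeta(\|X\|^2/b^2),\ \langle W,\Lambda_vW\rangle/(2\delta)\Big),&v\text{ a leaf}.\end{cases}$$

**The objective.** Put $Q_v=0$ for leaves. For $0\le|v|=j<h$, put

$$Q_v=\sum_{i=1}^K\Big[A\delta_{j+1}^2\psi(r_{vi})+\omega_{vi}\big(\delta_{j+1}^2\phi_{vi}\tau(q_{vi})+Q_{vi}\big)\Big].\tag{3}$$

Finally, set

$$\chi=\zeta(\|W-wJ\|^2/\delta_0^2),\qquad F=-w-\sigma\chi Q_\emptyset.$$

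The function $F$ is odd. The jump in $\sigma$ is harmless because $\chi$ vanishes near $\mathbb S\cap\{w=0\}$.

On expanding (3), each node $v$ contributes to $F$ the *push*

$$-\sigma\delta_{|v|}^2\,a_v\tau(q_v),\qquad a_v=\chi\phi_v\prod_{u\preceq v}\omega_u,$$

where $u$ ranges over the nonempty prefixes of $v$, including $v$. The *gate* of $v$ is the closed support of $a_v$ in $\mathbb S$. We record four properties.

**(P1)** For $i<i'$, we have $r_{vi}\ge7/32$ on the support of $\omega_{vi}$ and $r_{vi}\le6/32$ on the support of $\omega_{vi'}$. Hence these supports are disjoint, and so are the gates of distinct leaves. If $r_{vi}>1/4$ and $r_{vl}<1/8$ for all $l<i$, then $\omega_{vi}=1$ nearby.

**(P2)** A point in the gate of an internal node hits at least $K/2$ of its children, since $\sum_i\psi(r_{vi})\ge K/2$ there. A point in the gate of a leaf has $\|X\|\le b$.

**(P3)** If $W\in\mathbb S$ does not hit $v$, replacing $r_v$ by the constant $1$ changes no term of $F$ and no $a_u$ near $W$. Apart from $r_v$, the secret $s_v$ enters only through the push of $v$.

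**(P4)** A point independent of $s_v$ hits $v$ with probability at most $e^{-3d/8}$. Indeed, a hit requires $x_v\ne0$ and $\langle U_v,x_v/\|x_v\|\rangle\ge\sqrt3/2$, and Hoeffding's inequality applies.

For a leaf $v$ and $W\in\mathbb S$, we also have

$$\Pi_v(\Lambda_vW)=wU_v+\Pi_v(\Lambda_vE),\qquad\|\Pi_\perp(\Lambda_vW)\|\le\|W-wJ\|,\qquad|q_v|\le\|x_v\|+\|E\|/\delta.\tag{4}$$

The first two statements follow from $\Lambda_vJ=U_v$ and the orthogonality of products noted above. For the third, the same facts give $\langle B,\Lambda_vB\rangle=2|w|\delta\langle U_v,x_v\rangle$ for $B=W-E$. Replacing $B$ by $W$ changes this quadratic form by at most $2\|E\|$.

### A.2 Smoothness

On $\mathbb S$, the gradient of $W\mapsto F(W/\|W\|)$ is

$$G=\nabla F+\nu W,\qquad\nu=-\langle\nabla F,W\rangle.$$

**Lemma 4** (Smoothness). *Given $A\ge1$, the constants $\kappa$ and $K_0$ can be chosen so that $0\le Q_v\le\delta_{|v|}^2$ and $\|\nabla(\chi Q_\emptyset)\|\le\delta_0/200$ on $\mathbb S$, and $G$ is $C_1h$-Lipschitz on $\mathbb S$. Here $C_1\ge1$ depends only on $A$.*

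*Proof.* Work where $\|W\|\le2$ and $w\ne0$. Hessian bounds mean local Lipschitz bounds on the gradient. Say that a function has *scale* $\ell$ if it, its gradient and its Hessian are bounded by $C$, $C/\ell$ and $C/\ell^2$, where $C$ depends only on the cutoffs.

For $|u|=j$, the functions $\psi(r_u)$, $\tau(q_u)$ and $\omega_u$ have scale $\delta_j$. For $\omega_u$, note that the sum in its definition is the squared distance to a product of balls. In the $x$ coordinates, its gradient is therefore $2$-Lipschitz, with norm twice that distance.

For internal $u$, the terms of $K^{-1}\sum_i\psi(r_{ui})$ depend on orthogonal coordinates, so $\phi_u$ has scale $\sqrt K\delta_{j+1}=\kappa\delta_j$. For a leaf, $\phi_u$ has scale $b\ge\delta$.

Fix $\iota\in(0,1]$. We prove by downward induction on $j=|v|$ that $0\le Q_v\le\iota\delta_j^2$ and $\|\nabla Q_v\|\le\iota\delta_j$. In (3), the terms $\psi(r_{vi})$ depend on orthogonal coordinates, and at most one $\omega_{vi}$ is locally nonzero. Thus

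$$\begin{aligned}Q_v&\le(AK+7)\delta_{j+1}^2\le(A+7)\kappa^2\delta_j^2,\\ \|\nabla Q_v\|&\le C(A\sqrt K+\kappa^{-1})\delta_{j+1}=C(A\kappa+K^{-1/2})\delta_j,\\ \|\nabla^2Q_v\|_{\rm op}&\le C(A+\kappa^{-2})+\max_i\|\nabla^2Q_{vi}\|_{\rm op}.\end{aligned}$$

Small $\kappa$ and large $K_0$ close the induction. Since $\chi$ has scale $\delta_0$, a small absolute $\iota$ gives the bound on $\nabla(\chi Q_\emptyset)$. Near $\mathbb S$, the gradient of $F$ is then bounded by $2$ and its Hessian by $O(h)$. Integrating along great circles gives the Lipschitz bound on $G$. □

Our objective is

$$f(W)=\frac{F(W/\|W\|)}{C_1h}\in\mathcal F_n.$$

Let $f^0$ be the function obtained from $f$ by deleting the pushes of all leaves.

### A.3 Location of Stationary Points

**Lemma 5** (No Shortcuts). *For a sufficiently large absolute $A$, every $W\in\mathbb S$ with $\|G\|\le\delta/200$ hits all $K$ children of the root.*

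*Proof.* By oddness, assume $w\ge0$. The spherical gradient of $w$ has norm $\|W-wJ\|$, so Lemma 4 gives $\|W-wJ\|\le\delta_0/100\le1/400$. Hence $\chi=1$ near $W$, $1-w\le10^{-5}$, and $|\nu-1|\le0.01$.

*Step 1: the residual is small.* Only the leaf functions $\phi_v$ and $q_v$ contribute to $\Pi_\perp\nabla F$. Since $\zeta'\le0$ and $\tau\ge0$,

$$\Pi_\perp G=\nu E+\beta_0X-\delta\sum_{v\text{ leaf}}a_v\tau'(q_v)\Pi_\perp(\Lambda_vW),\qquad\beta_0\ge0.$$

The sum has at most one nonzero term, and $\langle X,E\rangle=\|X\|^2$. Taking the inner product with $E$ and using (4) gives $0.99\|E\|\le\delta/200+\delta/400$. Thus $\|X\|\le\|E\|\le\delta/100$, and $\phi_v=1$ near $W$ for every leaf.

*Step 2: no relevant child lies in the transition region.* Call $v$ *active* if $\omega_u=1$ near $W$ for all $u\preceq v$. The root is active. If $v$ is active, (P1) shows that all terms of $F$ multiplied by the weight $\omega$ of a sibling of $v$, or of a sibling of an ancestor of $v$, vanish near $W$. For a child $u$ of $v$, it follows that

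$$\Pi_uG/\delta_{|u|}=\nu x_u+\beta(x_u-U_u)-Z,\qquad\beta\ge0,\quad\beta r_u\ge A|\psi'(r_u)|.\tag{5}$$

The middle term comes from $A\delta_{|u|}^2\psi(r_u)$ and, unless $v$ is the root, from $\phi_v$. The latter is nondecreasing in $\psi(r_u)$ and has a nonnegative coefficient, so it only increases $\beta$.

The term $Z$ collects the derivatives of the $\omega_{vi}$, of $\tau(q_u)$, and of the factor $\tau(q_{v'})$ of at most one leaf $v'$. By Lemma 4, the bracket multiplying $\omega_{vi}$ in (3) is at most $7\delta_{|u|}^2$. Hence $\|Z\|\le C_0$, where $C_0$ depends only on the cutoffs. Fix $A=C_0+3$.

If $r_u\in[1/8,1/4]$, then $\|\nu x_u\|\le2$, and the right side of (5) has norm at least $1$. The left side has norm at most $1/200$, so this is impossible. Therefore either every child of $v$ has $r_u<1/8$, or the first child that does not has $r_u>1/4$ and is active.

*Step 3: descend the tree.* Suppose that some child of the root has $r_u>1/4$. Repeating Step 2, we reach an active node $u$ with $r_u>1/4$ that is either a leaf or has $r_{ui}<1/8$ for all $i$. In both cases $\phi_u=1$ near $W$.

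In the internal case, all $\omega_{ui}$ vanish near $W$, so $Z=\tau'(q_u)U_u$. In the leaf case, $Z=\tau'(q_u)\Pi_u(\Lambda_uW)$. By (4), (5) and Step 1, in both cases

$$\|(\nu+\beta)x_u-(\beta+\tau'(q_u))U_u\|\le0.02.$$

Thus $\|x_u\|\le1.1$, so $|q_u|\le2$ and $\tau'(q_u)=1$. The same inequality now gives $(\nu+\beta)r_u\le|1-\nu|+0.02\le0.03$, contradicting $r_u>1/4$. □

### A.4 The Cost of Finding the Leaves

The next lemma applies to both classes of methods. Any noise is assumed to be a function of $W_t$, a fresh standard Gaussian vector $\xi_t$, and the values and gradients of the leaf functions $a_v$ at $W_t$.

**Lemma 6** (Many Gates and Much Information). *Suppose that $\epsilon\le\delta/(200C_1h)$ and $K^h(T+1)\le e^{d/8}$, and that a method solves $\mathcal F_n$ to accuracy $\epsilon$ in $T$ steps.*

*(i) With probability at least $2/5$ over the secrets and the run, it hits at least $N$ leaves and visits their gates.*

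*(ii) Suppose that its run on $f$ with noise vectors $\xi_t$ makes the same queries as its run on $f^0$ with vectors $\xi_t+m_t$. Suppose also that $m_t$ is determined by the secrets and the queries up to time $t$, and that $\|m_t\|^2\le\mathcal I$. Then $(T+1)\mathcal I\ge dN/10$.*

*Proof.* (i) Fix a node $v$. Using the same randomness, make a second run in which $r_v$ is replaced by $1$ and the push of $v$ is deleted. This run is independent of $s_v$. By (P4), it hits $v$ with probability at most $(T+1)e^{-3d/8}$. If it never hits $v$, then by (P3) the queries of the two runs agree up to and including the first visit to the gate of $v$.

There are at most $2K^h$ nodes. Except with probability $2e^{-d/4}<1/10$, the original run therefore visits the gate of every node that it hits. On success, it hits all children of the root by Lemma 5. Applying (P2) level by level gives (i).

(ii) Let $\mathbb P$ and $\mathbb P^0$ be the joint laws of secrets and queries for $f$ and $f^0$, both with unshifted noise. The chain rule for Gaussian shifts and data processing give

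$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P^0)\le(T+1)\mathcal I/2.$$

Let $\mathcal H$ be the event that at least $N$ leaves are hit. In the run on $f^0$, condition on everything except the leaf secrets. By (P3), each response depends only on which leaves have been hit so far and on their secrets.

List the first $N$ hit leaves with their first hitting times, breaking ties in a fixed order. For a specified list $(v_1,t_1),\dots,(v_N,t_N)$, on the event that this list occurs, $W_{t_j}$ equals a fixed function of $s_{v_1},\dots,s_{v_{j-1}}$. Applying (P4) successively bounds the probability of the list by $e^{-3dN/8}$. There are at most $e^{dN/8}$ lists, so $\mathbb P^0(\mathcal H)\le e^{-dN/4}$.

Data processing for the indicator of $\mathcal H$ now gives

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P^0)\ge\frac25\cdot\frac{dN}4-\log2\ge\frac{dN}{20}.\qquad\square$$

## B PROOFS OF THE LOWER BOUNDS

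### B.1 Parameters in Polylogarithmic Dimension

Given $\alpha$, fix an even $K\ge K_0$ with $K/2\ge(\sqrt K/\kappa)^{2-\alpha/2}$. Let $\lambda=\lceil\log(1/\epsilon)\rceil$, let $R$ be the least power of two with $R\ge\lambda K$, and put

$$d=\lceil8\lambda(7+\log K)\rceil,\qquad\delta_0=1/(4\sqrt n).$$

Let $h$ be the largest integer with $\delta_h\ge200C_1\lambda\epsilon$. For small $\epsilon$ we have $1\le h\le\lambda$, and the numerical hypotheses of Lemma 6 hold for $T\le\epsilon^{-6}$. Moreover,

$$n=O_\alpha(\lambda^2),\qquad\epsilon\le\delta=\Theta_\alpha(\lambda\epsilon),\qquad N\ge(\delta_0/\delta)^{2-\alpha/2}\ge\epsilon^{-2+2\alpha/3}.\tag{6}$$

On every gate, $\|W-wJ\|\le\delta_0$ and $|w|\ge3/4$. Hence

$$\sigma W_{ii}\ge1/(2\sqrt n)\quad\text{for all }i.\tag{7}$$

### B.2 Proof of Theorem 1(a)

Take $b=\delta$. Suppose that a run passes from a point $W$ in one leaf gate to a point $W'$ in another, with total angular step $\ell$. Let $y,y'$ be their diagonals in absolute value.

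Apply (P1) at the level where the two leaves first differ. Together with (7), it gives $\|y-y'\|_2\ge\delta/32$. Let $\Lambda=\operatorname{diag}(\operatorname{sign}(y_i'-y_i))$ and $\Phi(W)=\langle W,\Lambda W\rangle$. By (7) and (P2),

$$\Phi(W')-\Phi(W)\ge\sum_i|y_i'^2-y_i^2|-2\delta^2\ge\frac{\delta}{32\sqrt n}-2\delta^2.$$

On the other hand, one step changes $\Phi$ by

$$\frac{2\langle D_t,\Lambda W_t\rangle+\langle D_t,\Lambda D_t\rangle-\theta_t^2\Phi(W_t)}{1+\theta_t^2}.$$

The first inner product is zero on a row step and equals $\langle D_t,[\Lambda,X_t]\rangle$ on a column step. By (1), the change is at most $4\theta_t\|X_t\|+2\theta_t^2$. The norm $\|X_t\|$ starts at most $\delta$ and grows by at most $\theta_t$ per step. Summing gives $\Phi(W')-\Phi(W)\le4\delta\ell+2\ell^2$.

Combining the two estimates yields

$$\ell\ge\frac{\sqrt\delta}{8n^{1/4}}-\delta.$$

By Lemma 6(i), a method that solves $\mathcal F_n$ makes $N-1$ disjoint passages of this kind with positive probability. By (6), its total angular step then exceeds $\epsilon^{-3/2+\alpha}$ for small $\epsilon$. □

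### B.3 Proof of Theorem 2(a)

Take $b=\sqrt\delta$ and let $S=\nabla f-\nabla f^0$. We first show that, on $\mathbb S$,

$$S=\Gamma W+S',\qquad\Gamma\text{ diagonal},\quad\|\Gamma\|_{\rm op}\le C\sqrt n\,\delta,\quad\|S'\|\le C\sqrt n\,\delta^{3/2},\tag{8}$$

with $\Gamma=S'=0$ outside the leaf gates.

In the gate of a leaf $v$, the ambient gradient of its push is, up to sign,

$$\delta^2\tau(q_v)\nabla a_v+\delta a_v\tau'(q_v)\Lambda_vW.\tag{9}$$

The second term has the form $\Gamma W$. In the first, differentiating $\phi_v$ and $\chi$ contributes at most $C\delta^2(b^{-1}+\delta_0^{-1})$, which we place in $S'$. Differentiating the $\omega_u$ gives a diagonal matrix $B$ with $\|B\|\le C\delta^2\sum_j\delta_j^{-1}\le C\delta$. Write

$$B=B(W-X)^{-1}W-B(W-X)^{-1}X.$$

By (7) and $\|X\|\le\sqrt\delta$, these two terms satisfy the bounds in (8). Passing to the spherical gradient adds a scalar multiple of $W$ of size at most $C\sqrt n\,\delta$. This proves (8).

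We now hide the accumulated signal in the kernel of the current projector. With $B_{-1}=Y_{-1}=0$, set

$$B_t=\mu_tB_{t-1}+\Gamma_t,\qquad Y_t=\begin{cases}B_tW_t,&k_t=\mathrm{row},\\W_tB_t,&k_t=\mathrm{col}.\end{cases}$$

Then $V_{k_t}(W_t)[Y_t]=0$ and

$$M_t-Y_t=\mu_t(M_{t-1}-Y_{t-1})+\nabla f^0(W_t)+\Xi_t+\Delta_t,\qquad\Delta_t=S_t-Y_t+\mu_tY_{t-1}.$$

So the run on $f$ makes the same queries as the run on $f^0$ with noise $\Xi_t+\Delta_t$.

It remains to bound $\Delta_t$. If $\mu>0$, steps are at most $\sqrt\epsilon\le\sqrt\delta$, so $\Gamma_{t-l}\ne0$ implies $\|X_t\|\le(l+1)\sqrt\delta$. If $\mu=0$, only $l=0$ matters. By (1) and (8),

$$\|Y_t-B_tW_t\|\le C\sqrt n\,\delta^{3/2}\sum_{l\ge0}(l+1)\mu^l=\frac{C\sqrt n\,\delta^{3/2}}{(1-\mu)^2}.$$

Also,

$$S_t-B_tW_t+\mu_tB_{t-1}W_{t-1}=S_t'-\mu_tB_{t-1}(W_t-W_{t-1})$$

has norm at most $C\sqrt n\,\delta^{3/2}/(1-\mu)$. Hence $\|\Delta_t\|\le C\sqrt n\,\delta^{3/2}/(1-\mu)^2$.

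Since $\Xi_t=\xi_t/n$, Lemma 6(ii) applies with $m_t=n\Delta_t$ and gives

$$T+1\ge\frac{c(1-\mu)^4N}{n^3\delta^3}.$$

By (6), this contradicts $T\le\epsilon^{-5+\alpha}$ for small $\epsilon$. □

### B.4 Proof of Theorem 3(a)

Take $h=1$ and $\delta_0=1/4$. Let $K=R$ be the largest power of two for which $\delta=\kappa/(4\sqrt K)\ge200C_1\epsilon$. Take $b=\delta$ and $d=\lceil\delta^{-2}\rceil$. Then $\delta=\Theta(\epsilon)$, $N=\Theta(\epsilon^{-2})$ and $n=O(\epsilon^{-4})$. For small $\epsilon$, the numerical hypotheses of Lemma 6 hold for $T\le\epsilon^{-6}$.

If $a_v(W)>0$ for a leaf $v$, which is then unique, use the noise

$$\Xi=\frac13\left(\xi'\frac{\nabla a_v}{\|\nabla a_v\|}+\frac{[\Lambda_v(\xi''),X]}{\|X\|}\right),\qquad(\xi',\xi'')\sim\mathcal N(0,I_{1+d}),$$

with $0/0=0$. Otherwise use $\Xi=0$. A difference of two diagonal entries of $\Lambda_v(\xi'')$ has variance at most $4$, so $\mathbb E\|\Xi\|^2\le5/9$.

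Because $a_v\ge0$, its gradient vanishes wherever it does. Thus $\nabla f=\nabla f^0$ when all $a_v$ vanish. Otherwise, modulo $W$, their difference is (9) times a factor of magnitude at most one.

The first term of (9) is reproduced by shifting $\xi'$ by $O(\delta)$. The second is annihilated by a row projection. On a column step, (1) gives

$$V_{\rm col}(W)[\Lambda_vW]=V_{\rm col}(W)\big[[\Lambda_v(s_v),X]\big].$$

So the second term is reproduced by shifting $\xi''$ by a multiple of $s_v$ with coefficient at most $3\delta\|X\|\le3\delta^2$ in magnitude.

The total squared shift is at most $C(\delta^2+d\delta^4)\le Cd\delta^4$. Lemma 6(ii) gives $T+1\ge cN\delta^{-4}\ge c\epsilon^{-6}$. □

## C PROOFS OF THE UPPER BOUNDS

In this appendix, $\delta$ is a free parameter unrelated to Appendix A.

### C.1 Descent and Steering

**Lemma 7** (Inexact Descent). *For $f\in\mathcal F_n$ and $\epsilon\le1$, the starting point of a uniformly random round of Algorithm 1 has expected gradient norm at most $\epsilon/2$.*

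*Proof.* Write $G=\nabla f(W)$, and let $W^+$ be the next point. The unit direction used in the round has inner product at least $\|G\|-2\|\hat G-G\|$ with $G$. Since $3\rho/4\le\sin\rho\le\rho$, (2) gives

$$f(W^+)\le f(W)-\tfrac\rho2\|G\|+2\rho\|\hat G-G\|+4\rho^2.$$

Sum over the rounds and use $\max f-\min f\le5$. The average expected gradient norm is at most $\epsilon/6+4\epsilon/25+8\rho\le\epsilon/2$. □

By Markov's inequality, it suffices to implement $O(\epsilon^{-2})$ rounds in each model.

A *row move* joins two matrices whose corresponding rows have equal norms. Its *size* is their distance. Rotating all rows at constant speed traces the move by a curve with velocity in $\mathcal T_{\rm row}$ and length at most $\pi/2$ times the size. Column moves are defined by transposition.

**Lemma 8** (Three Moves). *If $W,W'\in\mathbb S$ and $\|W-W'\|\le\delta\le1$, then a row move, a column move and a row move, each of size at most $4\sqrt\delta$, lead from $W$ to $W'$.*

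*Proof.* Let $p_i,p_i'$ be the squared row norms. Cauchy–Schwarz gives $\sum_i|p_i-p_i'|\le2\delta$, so $\sum_i(p_i-p_i')_+\le\delta$.

First, whenever $W_{i1}^2<p_i-p_i'$, rotate row $i$ toward the first coordinate axis until equality holds. The angle is at most $\arcsin\sqrt{(p_i-p_i')/p_i}$, so this move has size at most $\frac\pi2\sqrt\delta$.

Second, add $p_i'-p_i$ to the square of the $i$-th entry of the first column, for every $i$, keeping signs. The new squares are nonnegative and their sum is unchanged. This column move has size at most $\sqrt{2\delta}$, since $|\sqrt a-\sqrt{a'}|^2\le|a-a'|$.

The squared row norms are now $p_i'$. A last row move reaches $W'$, and its size is at most $\delta+(\pi/2+\sqrt2)\sqrt\delta\le4\sqrt\delta$. □

### C.2 Proof of Theorem 1(b)

Use $\hat G=\nabla f(W)$. We approximate the moves of Lemma 8, with $\delta=\rho$, by tangent steps.

Consider a row move of size $\ell$ that turns row $i$ through the angle $\varphi_i\le\pi$. Take $p\ge4$ tangent steps, each turning that row through $\varphi_i/p$, without renormalizing. The norm of the row is multiplied in total by $\sec^p(\varphi_i/p)\le1+C\varphi_i/p$. So every step has norm at most $C\ell/p$, and the endpoint is within $C\ell/p$ of its target.

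Suppose that a move begins with error $\eta$. Apply to the actual rows or columns the orthogonal maps that realize the intended move. This defines a move of size at most $\ell+2\eta$ whose target has error $\eta$, and we approximate that move instead.

Altogether, $3p$ steps of norm at most $C\sqrt\rho/p$ end within $C\sqrt\rho/p$ of $W'$. The unnormalized iterates have norm at least one, so normalization increases neither bound.

Take $p=\lceil C'\sqrt\epsilon/\theta\rceil$ with $C'$ a large absolute constant. Every angular step is then at most $\theta$, and the final error is at most $\theta/200\le\rho/4$. The total number of steps is $O(\epsilon^{-3/2}/\theta)$. □

### C.3 Proof of Theorem 2(b)

Use $\mu_t=0$ and $\delta=c\epsilon/n$. For each element $Z$ of an orthonormal basis of $W^\perp$, set $W_Z=\cos\delta\,W+\sin\delta\,Z$. By (2), the quotient $(f(W_Z)-f(W))/\sin\delta$ is within $\delta$ of $\langle\nabla f(W),Z\rangle$.

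Lemma 8 provides a unit-speed curve $\gamma$ in $\mathbb S$ from $W$ to $W_Z$, of length $\ell\le C\sqrt\delta$, made of three tangent pieces. Query a uniformly random point of the curve in the orientation of its piece, and call the response $Y$.

Projection preserves inner products with $\dot\gamma$. Hence $\ell\langle Y,\dot\gamma\rangle/\sin\delta$ is an unbiased estimate of the quotient, with second moment at most $C/\delta$. The average of $\lceil\delta^{-3}\rceil$ repetitions estimates $\langle\nabla f(W),Z\rangle$ with root-mean-square error at most $C\delta$.

Combining the $n^2-1$ coordinates gives expected error at most $Cn\delta\le\epsilon/25$ for small $c$. A round uses $O(n^2\delta^{-3})=O(n^5\epsilon^{-3})$ queries. They lie within $C\sqrt\delta$ of $W$, and the next round starts within $\rho$ of $W$. For small $c$, consecutive queries are therefore within $\sqrt\epsilon$ of each other. □

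### C.4 Proof of Theorem 3(b)

**Lemma 9** (Alignment at a Nearby Point). *For $W\in\mathbb S$ and $\delta\in(0,1]$, there is an explicit $\widetilde W\in\mathbb S$ with $\|\widetilde W-W\|\le\sqrt2\delta$ such that, for every $G\perp\widetilde W$,*

$$\|V_{\rm row}(\widetilde W)[G]\|^2+\|V_{\rm col}(\widetilde W)[G]\|^2\ge\delta^2\|G\|^2.$$

*Proof.* Let $p_i$ and $p_j'$ be the squared row and column norms of $W$. Keeping the signs of $W$, set

$$\widetilde W_{ij}^2=(1-\delta^2)W_{ij}^2+\delta^2p_ip_j'.$$

Row and column norms are unchanged. Also $\langle W,\widetilde W\rangle\ge1-\delta^2$, which gives the distance bound.

Let $\Lambda,\Gamma$ be diagonal with $\Lambda\widetilde W\perp\widetilde W$, that is, $\sum_i\Lambda_{ii}p_i=0$. Then

$$|\langle\Lambda\widetilde W,\widetilde W\Gamma\rangle|=(1-\delta^2)|\langle\Lambda W,W\Gamma\rangle|\le(1-\delta^2)\|\Lambda\widetilde W\|\,\|\widetilde W\Gamma\|.$$

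So within $\widetilde W^\perp$, the two kernels meet at an angle whose cosine is at most $1-\delta^2$. The sum of the orthogonal projectors onto them has norm at most $2-\delta^2$, which is the claim. □

By Lemma 9, the pair of projections has a left inverse on $\widetilde W^\perp$ of norm at most $1/\delta$. One row query and one column query at $\widetilde W$ therefore give an unbiased estimate of $\nabla f(\widetilde W)$ with variance at most $2/\delta^2$.

Average $\lceil\delta^{-4}\rceil$ such estimates and project the result onto $W^\perp$. Its expected distance from $\nabla f(W)$ is at most $2\sqrt2\delta$. With $\delta=\epsilon/100$, a round costs $O(\epsilon^{-4})$ queries, for a total of $O(\epsilon^{-6})$. □

If both projections of one noisy gradient are observed, the same left inverse returns exactly its component orthogonal to $\widetilde W$. The variance is then at most one, and the total falls to $O(\epsilon^{-4})$, as stated in Section 3.3.
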